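# Robust Meta-learning for Noisy Mixed Linear Regression: A Sharp Batch-Size Threshold in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many small regression tasks are drawn from a mixture of $k$ noisy linear models, and an adversary who sees the data rewrites some of the tasks. How many examples must a task contain for the mixture to be learnable? Kong, Somani, Kakade and Oh reached batches of size $O(\log k)$ with quasi-polynomially many tasks and quasi-polynomial time. Their method as a whole tolerates a corrupted fraction of order $k^{-4}$. We give a polynomial-time algorithm that tolerates the optimal fraction, of order $1/k$, with a number of tasks nearly linear in the dimension. For noise level $s$ and separation $\Delta$, it uses batches of size about $(1+s^2/\Delta^2)\log k$. When $s/\Delta$ exceeds a constant, we show that this size is necessary, however many tasks are available. Our estimation error is within a factor $\sqrt{\log}$ of optimal.

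## 1 Introduction

When data come from many sources, each source may supply too few examples to fit a model of its own, and some sources may be unreliable. Meta-learning pools the sources to learn the distribution from which their models are drawn. We study this problem for a mixture of $k$ linear regressions in $\mathbb R^d$, with $t$ examples per task.

Kong, Somani, Kakade and Oh [1] combined robust PCA with sum-of-squares clustering. For balanced, well-separated mixtures their method handles $t=\Theta(\log k)$, using $k^{\Theta(\log k)}$ tasks and time $k^{O(\log^2k)}$. In the worst case, its subspace step tolerates a corrupted fraction $O(k^{-4})$. Later polynomial-time methods for noisy mixtures either use batches of size $k^{\Omega(1)}$ or are analysed without corruption (§4). We obtain logarithmic batches, polynomial time and optimal corruption tolerance together.

**Corollary 1.1** (of Theorem 1, informal). *Suppose the mixing weights are $\Omega(1/k)$ and the separation is comparable to the scale of the labels. Then $\tilde O(d)\operatorname{poly}(k)$ tasks of size $t=O(\log k)$ suffice to estimate every regressor in polynomial time, to within $O(1/\sqrt t)$ times its noise level. This holds even if a small constant times $1/k$ of the tasks are corrupted.*

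The batches are not merely a computational aid. With enough noise, smaller ones leave the corrupted mixture unidentifiable.

**Corollary 1.2** (of Theorems 1 and 2, informal). *Consider uniform mixtures with noise level $s$, separation $\Delta$ and regressors of norm $O(s)$, where $C\le s/\Delta\le\operatorname{poly}(k)$. For every corrupted fraction between $10/k^2$ and $1/(Ck)$, the smallest batch size at which the regressors can be recovered is $\Theta((s/\Delta)^2\log k)$. The threshold is the same for efficient and for unrestricted estimators.*

### 1.1 Problem formulation and notations

There are $n$ independent tasks. A task belongs to component $i\in[k]$ with probability $p_i$. It then consists of $t$ independent examples
$$x\sim\mathcal N(0,I_d),\qquad y=w_i^\top x+\mathcal N(0,s_i^2).$$
We write $\mathbb P_i,\mathbb E_i$ for the law of such a task. The learner knows $k\ge2$ and bounds
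$$p\le p_i,\qquad \Delta\le\|w_i-w_{i'}\|\ \ (i\ne i'),\qquad 0<s_{\min}\le s_i\le s,\qquad \|w_i\|^2+s_i^2\le\rho^2 .$$

**Notations.** For a failure probability $\delta\in(0,1/2)$, put
$$\sigma^2=s^2+\Delta^2,\qquad \kappa=\frac\sigma\Delta,\qquad \Lambda=\frac\kappa p\log\frac{4\rho}{\Delta\delta}.$$
The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. Tildes hide polylogarithmic factors in $d,t,\Lambda,1/\epsilon$ and $\rho/s_{\min}$. The *mass* of a set $S$ of tasks is $\mathsf m(S)=|S|/n$. For a finite set $\mathcal U$ of unit vectors, $\|v\|_{\mathcal U}=\max_{u\in\mathcal U}|\langle u,v\rangle|$, which is zero if $\mathcal U$ is empty. We treat semidefinite programs as solved exactly; exponentially small errors do not affect the proofs.

### 1.2 Algorithm and intuitions

**Algorithm 1.**

1. *Locating.* Grow a list $\mathcal C$ of centers and a list $\mathcal U$ of directions until every $w_i$ is near a center.
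2. *Classification.* Reduce $\mathcal C$ to $k$ centers and label the tasks.
3. *Refinement.* Estimate the parameters robustly within each class.

The first step rests on three ideas.

**Looking for a single direction.** Moments of order $\log k$ can be kept in compressed form [6, 7], but corruption of order $p$ prevents us from estimating them accurately. We ask only for one direction that is weakly correlated with one component. At each order, a semidefinite program either exposes such a direction or certifies a small variance. The certified variances decay geometrically with the order, so the compression errors are summable.

**Averaging over components.** A variance certificate gives Frobenius error of order $\sqrt\alpha$ under a corrupted fraction $\alpha$. This exceeds the signal $1/k$ of any one component. It is below the joint signal $1/\sqrt k$ of all components when $\alpha\ll1/k$. Thus most components survive compression, which is enough.

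**Averaging over cells.** We use half of each task to sort the tasks into cells, within which the known directions barely distinguish the components. The adversary has a single budget for all cells. Some cell therefore has little corruption relative to the mass of its unlocated components, and we find a new direction there.

## 2 Main results

**Assumption 1.** An adversary sees all $n$ tasks and substitutes arbitrary covariates and labels for those of at most $\alpha n$ tasks. We call the original $n$ tasks *clean*.

### 2.1 Meta-learning and its limits

**Theorem 1.** *Let $\epsilon\in(0,1/2]$ and $\delta\in(0,1/2)$. Under Assumption 1, suppose that*
$$t\ge C\kappa^2\log\frac\Lambda\epsilon,\qquad \alpha\le\frac{\epsilon p}{C},\qquad n=\tilde\Omega\Big(\frac{d\Lambda^{C}}{\epsilon}+\frac d{p\epsilon^2}\Big).$$
*Then Algorithm 1 runs in time $\operatorname{poly}(n,t,d)$. With probability at least $1-\delta$, up to a relabelling, its output satisfies for all $i\in[k]$*
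$$\|\hat w_i-w_i\|\le\epsilon\sqrt{\frac{\log(1/\epsilon)}t}\;s_i,\qquad |\hat s_i^2-s_i^2|\le\frac{\epsilon s_i^2}{\sqrt t},\qquad |\hat p_i-p_i|\le\epsilon p_i .$$

The table compares this with [1, Theorem 1] at its smallest batch size, for $p=\Theta(1/k)$.

| | [1, Theorem 1] | Theorem 1 |
|---|---|---|
| Tasks, as a function of $k$ | $k^{\Theta(\log k)}$ | $\operatorname{poly}(k)$ |
| Time, as a function of $k$ | $k^{O(\log^2k)}$ | $\operatorname{poly}(k)$ |
| Corruption tolerated by all steps, worst case | $(\Delta/\rho)^6k^{-4}$ | $k^{-1}$ |
| Largest batch size required | $(\rho/\Delta)^4\log(kn/\delta)$ | $(1+s^2/\Delta^2)\log(\Lambda/\epsilon)$ |
| Error $\Vert\hat w_i-w_i\Vert/s_i$ when $\alpha\asymp\epsilon p$ | $\epsilon\log(1/\epsilon)$ | $\epsilon\sqrt{\log(1/\epsilon)/t}$ |

**Theorem 2** (Lower bound on the batch size). *For each $A\ge1$ there is a constant $C_A$ with the following property. Let $k\ge16$ be a power of two, $d\ge2\log_2k$, $s\ge C_A\Delta$, and $t\le(s/\Delta)^2(\log k)/C_A$. Then there are two uniform mixtures of $k$ regressions with noise level $s$ such that:*

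- *their $2k$ regressors have norm $\sqrt5\Delta$ and are pairwise at least $\Delta$ apart;*
- *their task distributions are within total variation distance $k^{-A}$.*

*Consequently, if $\alpha\ge10k^{-A}$, then for every $n$ and every estimator, one of the two mixtures can be corrupted so that the regressor error is at least $\Delta/2$ with probability at least $0.45$.*

The proof is in Appendix F.

**Remark 2.1** (Dependency in $t$). It was conjectured in [1] that polynomial sample complexity requires $t=\Omega(\log k)$. For $s/\Delta$ above a constant, Theorem 2 shows that under corruption this batch size is required at any sample size. Without corruption, it gives $n=\Omega(k^A)$ when $s/\Delta\ge C_A$.

**Remark 2.2** (Dependency in $\alpha$). The condition $\alpha=O(p)$ is necessary, since a component could otherwise be erased. By Pinsker's inequality, moving a regressor of weight $p$ by $\alpha s_i/(Cp\sqrt t)$ changes the task distribution by at most $\alpha/10$ in total variation. The coupling in Appendix F then shows that our bound on $\hat w_i$ is optimal up to the factor $\sqrt{\log(1/\epsilon)}$.

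**Remark 2.3** (What is not improved). Our exponent $C$ is large, and we have not optimized the sampling terms for $\hat s_i$ and $\hat p_i$. Also, [1] can estimate the span of the regressors from single-example tasks, whereas all our tasks have size $t$. Given such a subspace, obtained independently and accurate to $\Delta/10$, our locating step runs in dimension $k$ and needs only $\Lambda^{O(1)}$ tasks.

### 2.2 Finding a direction from corrupted moments

**Parameters.** Let $\phi_0\le1$ and $K\ge1$ be the absolute constants of Fact A.1 and Lemma A.3. Put $a=\phi_0/16$, and define $\theta$ by $\vartheta:=K(2e\theta)^2=a/1000$. Set
$$\gamma=\frac1{300\kappa},\quad \lambda=\theta\gamma,\quad \xi=\frac\lambda{1000},\quad \alpha_0=\frac{ap}{1000},\quad r=\Big\lceil\frac{20}{p\lambda^2}\Big\rceil,\quad N=\Big\lceil\frac{C\Lambda}p\Big\rceil,\quad \zeta=\Big(\frac{\alpha_0}{CNkr}\Big)^2 .$$
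Finally let $b=\lceil C\kappa^2\log(\Lambda/\epsilon)\rceil$, with this constant chosen after the others. Under the hypotheses of Theorem 1, $\alpha\le\alpha_0$ and $2b\le t$.

**Statistics.** Until the refinement step we use only $2b$ examples per task, split into two *halves* of size $b$. We add independent $\mathcal N(0,\sigma^2)$ noise to their labels. For a center $c\in\mathbb R^d$ define
$$\rho_i(c)^2=\|w_i-c\|^2+s_i^2+\sigma^2,\qquad \mu_i(c)=\frac{w_i-c}{\rho_i(c)} .$$
For a block $I$ of examples from one task, define
$$g(c)=\frac{\sqrt{\pi/2}}{|I|}\sum_{I}\operatorname{sign}(y-c^\top x)\,x,\qquad h(c)=c+\frac1{|I|}\sum_I(y-c^\top x)\,x,\qquad \hat\rho(c)^2=\frac1{|I|}\sum_I(y-c^\top x)^2 .$$
With $\eta=\pi/(2|I|)$, direct calculation gives
$$\mathbb E_i\,g=\mu_i(c),\qquad \mathbb E_i\,gg^\top=\eta I_d+\big(1-\tfrac1{|I|}\big)\mu_i(c)\mu_i(c)^\top,\tag{1}$$
$$\mathbb E_i\,h=w_i,\qquad \operatorname{Cov}_i h\preceq \frac{2\rho_i(c)^2}{|I|}I_d.\tag{2}$$

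**Algorithm 2** ($\mathrm{Reveal}(S,c,U,\beta)$). The input is a set $S$ of tasks, a center $c$, a matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns, and a budget $\beta$. Start with $V_0=\mathbb R$. For $j=1,\dots,\lceil\log_2k\rceil+1$:

1. Cut the second half of each task $T\in S$ into $2j$ blocks of size $\lfloor b/(2j)\rfloor$. Let $g_1,\dots,g_{2j}$ be the values of $U^\top g(c)$ on these blocks. Put $H_j=V_{j-1}\otimes\mathbb R^r$, and let $Y_T$ be the orthogonal projection of $g_1\otimes\dots\otimes g_{2j}$ onto $H_j\otimes H_j$.
2. Find a saddle point $(\omega,Z)$ of $\min_\omega\max_Z\frac1n\sum_T\omega_TY_T^\top ZY_T$. Here $\omega\in[0,1]^S$ satisfies $\frac1n\sum_T(1-\omega_T)\le2\beta$, and $Z\succeq0$ is a trace-one operator supported on $H_j\otimes H_j$.
3. Draw $\lceil C\Lambda/\beta\rceil$ tasks uniformly from $S$. For each of them and each $0\le l<2j$, form the symmetric $r\times r$ matrix $D_l$ given by
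$$x^\top D_lx=\big\langle Z,\ g_1g_1^\top\otimes\dots\otimes g_lg_l^\top\otimes xx^\top\otimes I_r\otimes\dots\otimes I_r\big\rangle .$$
Output $Uu$ for every $u$ in an orthonormal eigenbasis of $D_l$.
4. View $\hat M_j=\frac1n\sum_T\omega_TY_T$ as a matrix on $H_j$. Let $V_j$ be the span of its top $k$ left singular vectors, or all of $H_j$ if $\dim H_j\le k$.

**Time complexity.** Store $V_j$ by an orthonormal basis matrix $B_j$ inside $V_{j-1}\otimes\mathbb R^r$. The compression of a product operator $O_1\otimes\dots\otimes O_j$ to $V_j$ obeys the recursion $A_j=B_j^\top(A_{j-1}\otimes O_j)B_j$, and product vectors are handled likewise. So every step takes polynomial time.

We say that $S$ is *$\beta$-close* to masses $(q_i)$, with $\sum q_i\le1$, if there are disjoint subsets $S_i\subseteq S$ and numbers $\beta_i$, for the indices with $q_i>0$, such that
$$|\mathsf m(S_i\cap E)-q_i\mathbb P_i(E)|\le\beta_i,\qquad \mathsf m\Big(S\setminus\bigcup_i S_i\Big)+\sum_i\beta_i\le\beta .$$
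Here $E$ ranges over those *tests* of Appendix A that depend only on the second half.

**Proposition 2.4.** *Let $S$ be $\beta$-close to $(q_i)$, and write $\mu_i=U^\top\mu_i(c)$. Suppose the components with $q_i>0$ consist of a set $F$ of total mass $W$ and possibly one further component, denoted $0$. Assume that:*

1. *the components of $F$ with $\|\mu_i\|\ge\gamma$ have total mass at least $aW$;*
2. *$\|\mu_0\|^2\le\lambda^2\min(1,W/q_0)$, if component $0$ exists;*
3. *$\alpha_0/N\le\beta\le aW/(24|F|)$.*

*Then, with probability at least $1-e^{-C\Lambda}$, Algorithm 2 outputs a unit vector $u$ with $|\langle u,w_i-c\rangle|>\lambda\rho_i(c)$ for some $i\in F$.*

The proof is in Appendix B. Component $0$ may be far heavier than all of $F$, and allowing for it is what handles unequal weights.

## 3 Details of the algorithm and the analyses

The three lemmas below assume the hypotheses of Theorem 1 and the sampling event of Lemma A.4, which has probability at least $1-\delta/4$. Theorem 1 follows from Lemmas 3.2 and 3.3 by a union bound.

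### 3.1 Subspace estimation

Given a center $c$, compute $g_T=g(c)$ on the whole second half of each task. Among weights $\omega\in[0,1]^n$ with $\frac1n\sum(1-\omega_T)\le\alpha_0$, minimize the sum of the top $r$ eigenvalues of $\frac1n\sum\omega_Tg_Tg_T^\top$. This is a semidefinite program. Let $U(c)$ hold the top $r$ eigenvectors at the optimum. If $d\le r$, take $U(c)=I_d$ and read $\mathbb R^r$ as $\mathbb R^d$.

**Lemma 3.1** (Subspace). *For all $c$ and $i$, $\|(I-U(c)U(c)^\top)\mu_i(c)\|\le\lambda$.*

The proof is in Appendix C.

### 3.2 Locating the components

Write $\hat\rho_T,h_T$ for the statistics of the first half of task $T$, and $h'_T$ for the statistic $h$ of its second half. Let $\mathcal B$ be the set of powers of two in $[\alpha_0/N,1]$. Starting from $\mathcal C=\{0\}$ and $\mathcal U=\emptyset$, we perform $J=\lceil Ck^2\log(4\rho/\Delta)\rceil$ rounds.

**Algorithm 3** (One round).

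1. Draw $N$ tasks uniformly as *pivots*. A pivot $T'$ defines $c=\arg\min_{v\in\mathcal C}\hat\rho_{T'}(v)$ and $R=\hat\rho_{T'}(c)$. A task $T$ *matches* this pivot if
$$\min_{v\in\mathcal C}\hat\rho_T(v)\ge R/2,\qquad \hat\rho_T(c)\le2R,\qquad \|h_T(c)-h_{T'}(c)\|_{\mathcal U}\le3\xi R .$$
Each task joins the *cell* of the first pivot it matches, if any.
2. For each nonempty cell $S$, with its $c$ and $R$, let $U=U(c)$. The *starting points* are $c$ and the points $c+U\hat z$. Here $\hat z$ is the robust mean (Fact A.1) of $\{U^\top(h'_T(c)-c)\}_{T\in S}$, computed for each outlier fraction $\phi\in\mathcal B$ with $\phi\le\phi_0$.
3. For each starting point $c'$ and each $\beta\in\mathcal B$, repeat the following at most $\lceil2000/\lambda^2\rceil$ times.
   - Record $c'$ and all directions returned by $\mathrm{Reveal}(S,c',U,\beta)$.
   - For each returned $u$, let $m_u$ be the median of $\langle u,h'_T(c)-c'\rangle$ over $T\in S$.
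   - If some $|m_u|\ge\lambda R/10$, move $c'$ to $c'+m_uu$. Otherwise end this walk.
4. Add the recorded centers to $\mathcal C$. Add to $\mathcal U$ the recorded directions and all normalized differences of points of $\mathcal C$.

**Time complexity.** Each round records $\Lambda^{O(1)}$ centers and directions, whatever the current list sizes. Hence $|\mathcal C|,|\mathcal U|\le\Lambda^{O(1)}$ throughout, with an exponent independent of the choice of $b$. The total time is polynomial.

Call component $i$ *located* if some $c\in\mathcal C$ has $\|w_i-c\|\le\Delta/100$.

**Lemma 3.2** (Locating). *With probability at least $1-\delta/4$, all components are located after $J$ rounds.*

The proof is in Appendix D.

### 3.3 Classification and refinement

A center $c\in\mathcal C$ *fits* a task $T$ if $\hat\rho_T(c)\le2\sigma$ and $\|h_T(c)-c\|_{\mathcal U}\le\Delta/50$. Among the centers that fit at least $pn/2$ tasks, choose a maximal $\Delta/2$-separated set $\{\tilde w_i\}$. Put $T$ in class $\hat S_i$ if a center that fits $T$ lies within $\Delta/2$ of $\tilde w_i$, breaking ties arbitrarily. Set $\hat p_i=\mathsf m(\hat S_i)$.

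Now return to the original labels, and treat all $t$ examples of a task as one block. Let $\phi=\epsilon/C$. For each class, start from $c=\tilde w_i$ and iterate $c\leftarrow c+\bar\rho\,\hat\mu$, where:

- $\hat\mu$ is the robust mean of $g(c)$ over $\hat S_i$, with outlier fraction $\phi$;
- $\bar\rho^2$ is the median of $\hat\rho(c)^2$ over $\hat S_i$, divided by the median of $\chi^2_t/t$.

Round every iterate, including the first, to the grid of spacing $\phi s_{\min}/\sqrt{dt}$. After $C\log(2+\Delta\sqrt t/(\phi s_{\min}))$ iterations, output $\hat w_i=c$ and the value $\hat s_i=\bar\rho$ at this center.

**Lemma 3.3** (Refinement). *Except on an event of probability $\delta/4$, if all components are located then these estimates satisfy the bounds of Theorem 1.*

The proof is in Appendix E.

## 4 Related work

**Regression from batches.** The model comes from [2], and its corrupted version from [1]. Jain et al. [3] allow much more general covariates, with some batches of size about $\sqrt k$. They compare batches against a sampled one, as our pivots do. List-decodable regression tolerates even a corrupted majority. In polynomial time it uses batches of size $\tilde\Omega(1/p)$ in [4], and of size $p^{-\Omega(1)}$ in [5], which reaches polylogarithmic batches only in quasi-polynomial time. The $1/\sqrt t$ gain in accuracy from untrusted batches goes back to Qiao and Valiant [9].

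**Implicit moments.** The chain $V_j\subseteq V_{j-1}\otimes\mathbb R^r$ is due to Li and Liu [6], who also isolate components along discovered directions. Diakonikolas and Kane [7] generalized it and applied it to regression mixtures. Cao, Qi and Wang [8] give polynomial-time density estimation from single examples with a common noise level, and exact recovery without noise. They too improve a list of centers in rounds and extract candidates from a compressed tensor. These works assume uncorrupted data. Our contribution is to run the chain under corruption of order $p$, which by Theorem 2 requires batches once the noise is large.

**Robust estimation.** We use stability-based mean estimation [10] as a black box. The alternative between a primal certificate and a useful dual direction appears, for the mean, in [11]. Comparing distributions through one-dimensional tails follows [12], and repeated robust estimation on residuals follows [13]. Theorem 2 uses moment matching in logarithmic dimension, as Regev and Vijayaraghavan [14] did for Gaussian mixtures.

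## 5 Conclusion

In the noisy regime of Corollary 1.2, robust meta-learning becomes possible at batch size $\Theta((s/\Delta)^2\log k)$, and at that size it can be done in polynomial time. Two questions remain.

**Small noise.** Theorem 2 does not apply when $s\ll\Delta$, and we do not determine the threshold there.

**Other covariates.** The proof uses the exact second moment in (1) and the log-concavity of $g$. We do not know whether Theorem 1 holds for an unknown sub-Gaussian design.

# Appendix

## A Auxiliary lemmas

We need two more properties of $g$. For a unit vector $u$, the variable $\operatorname{sign}(y-c^\top x)\langle u,x\rangle$ has the absolute value of a standard Gaussian. Hence $\langle u,g-\mathbb E_ig\rangle$ is sub-Gaussian:
$$\|\langle u,g-\mathbb E_ig\rangle\|_{L^Q}\le C\sqrt{\eta Q}\qquad(Q\ge2).\tag{3}$$
By symmetry, $\operatorname{sign}(y-c^\top x)x$ has the law of $x$ conditioned on $y-c^\top x>0$. This is a marginal of a Gaussian restricted to a half-space. Marginals, convolutions and linear images preserve log-concavity, so $U^\top g$ is log-concave.

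A finite multiset is *$(\phi,\psi)$-stable around $z$ at scale $v$* if every subset containing at least a $1-\phi$ fraction of it has:

- mean within $v\psi$ of $z$;
- second moment about $z$ within $v^2\psi^2/\phi$ of $v^2I$ in operator norm.

**Fact A.1** (see [10, Theorem 1.3]). *There are an absolute constant $\phi_0>0$ and a deterministic polynomial-time algorithm with the following guarantee. Its input is $\phi\le\phi_0$ and a multiset, at least a $1-\phi$ fraction of which forms a $(C\phi,\psi)$-stable set around $z$ at scale $v$, with $\psi\ge C\phi$. Its output, the robust mean, is within $O(v\psi)$ of $z$.*

We use two standard sources of stability.

- By Cauchy–Schwarz, a set with covariance at most $v^2I$ is $(\phi,O(\sqrt\phi))$-stable around its mean at scale $v$.
- Take $m\ge C(d+\log(1/\delta'))/\phi^2$ independent samples from an $O(1)$-sub-Gaussian law with covariance $\Sigma$. With probability $1-\delta'$ they are $(\phi,\psi)$-stable around the true mean at scale one, where $\psi=O(\phi\sqrt{\log(1/\phi)}+\sqrt{\phi\|\Sigma-I\|})$. Indeed, by Bernstein's inequality and a net, the full sample has mean and covariance accurate to $O(\phi)$. A further union bound shows that any $\phi m$ samples contribute $O(\phi\log(1/\phi))$ to any directional second moment.

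**Lemma A.2** (Clipping). *Suppose two finite measures $\nu,\nu'$ differ by at most $\beta$ on $\{X>x\}$ and on $\{X<-x\}$, for every $x>0$. Then for every $L>0$,*
$$\Big|\int X\,d\nu-\int X\,d\nu'\Big|\le2\beta L+\int(|X|-L)_+\,d(\nu+\nu').$$

*Proof.* Clip $X$ to $[-L,L]$, and integrate the tails of its positive and negative parts over $[0,L]$. The last term bounds the effect of clipping. ∎

**Lemma A.3** (Anti-concentration). *There is an absolute constant $K\ge1$ such that every multilinear form $X$ in $m$ independent log-concave vectors satisfies $\mathbb P(X^2\ge K^{-m}\mathbb EX^2)\ge3/4$.*

*Proof.* Assume $\mathbb EX^2>0$. Let $A_l$ be the conditional expectation of $X^2$ given the first $l$ vectors. Given the first $l-1$ of them, $A_l$ is a nonnegative quadratic in the $l$-th vector, with mean $A_{l-1}$.

The Carbery–Wright inequality [15] states that $\mathbb P(|P|\le x\,\mathbb E|P|)\le C\sqrt x$ for a quadratic $P$ of a log-concave vector with $\mathbb E|P|>0$. Therefore $\mathbb E\log_+(A_{l-1}/A_l)\le C'$ for an absolute constant $C'$. By Markov's inequality, $\log(A_0/A_m)\le4C'm$ with probability at least $3/4$. ∎

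The adversary can make the algorithm's state depend on all the clean data, so we need convergence that is uniform over states. A *test* is an intersection of at most five events of the following kinds, or their complements:

- the task is typical (Appendix D), lies in a given cell, or is revealing (Appendix B);
- one of $\langle u,g\rangle$, $\langle u,h-v\rangle$, $\|U^\top(h-v)\|$, $\langle f,Y\rangle$ or $Y^\top ZY$, or its absolute value, exceeds a threshold.

All lists, pivot data, centers, bases, vectors, matrices and thresholds in these events are free parameters. We attach the added label noise to every clean task, including those the adversary removes.

**Lemma A.4** (Sampling). *Let $G_i$ be the set of clean tasks of component $i$. With probability at least $1-\delta/4$, the following hold for all $i$ and all tests $E$.*

1. *$|\mathsf m(G_i\cap E)-p_i\mathbb P_i(E)|\le\zeta$.*
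2. *$\mathsf m(G_i\cap E)\le2p_i\mathbb P_i(E)+\epsilon p/(Ck)$.*
3. *For every unit $u$ and every set of $\lceil k\zeta n\rceil$ clean tasks, the covariates in their second halves satisfy $\frac1{nb}\sum\langle u,x\rangle^2\le p\lambda^2/100$.*

*Proof.* Pad the lists to a fixed length and enumerate the sign patterns in $g$. Each test is then given by one of $\Lambda^{O(1)}$ Boolean formulas. Each formula has $d\Lambda^{O(1)}$ real parameters and at most $2^{b}\Lambda^{O(1)}$ polynomial inequalities, of degree $\Lambda^{O(1)}$.

A formula with $P$ parameters and $M$ inequalities of degree $D$ defines a class of VC dimension at most $2P\log_2(8eDM)$ [16]. So the tests have VC dimension $V\le db\Lambda^{O(1)}$. The VC inequalities [17] bound the uniform deviation by $C\sqrt{(V+\log(k/\delta))/n}$. They also bound each empirical mass by twice its probability plus $C(V\log n+\log(k/\delta))/n$. This gives parts 1 and 2.

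For part 3, let $m=\lceil k\zeta n\rceil$. An $mb\times d$ standard Gaussian matrix has norm at most $\sqrt{mb}+\sqrt d+x$, except with probability $e^{-x^2/2}$. A union bound over the at most $(en/m)^m$ sets bounds the sum by $O(k\zeta\log(e/\zeta))$, which is at most $p\lambda^2/100$. ∎

## B Proof of Proposition 2.4

If component $0$ is absent, take $q_0=0$. At level $j$, call a task $T\in S_i$ with $i\in F$ *revealing* if
$$\mu_i^\top D_l\mu_i>\lambda^2\operatorname{Tr}D_l\quad\text{for some }l .$$
Since $D_l\succeq0$, some vector $u$ of its eigenbasis then has $|\langle u,\mu_i\rangle|>\lambda$. If the revealing tasks have mass at least $\beta$ at some level, step 3 draws one except with probability $e^{-C\Lambda}$, and we are done.

Suppose instead that their mass is below $\beta$ at every level $j\le j^*:=\lceil\log_2|F|\rceil+1$. We derive a contradiction. Note that $j^*\le|F|$ and $\beta\le W$. In Steps 1–4, fix a level $j$ and put $\tau=(2e\lambda)^{2j}$. At this level, $\eta\le2\pi j/b\le\lambda^2$.

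**Step 1: the program has a small value.** Let $\Phi_l=\operatorname{Tr}D_l$ for $l<2j$, and let $\Phi_{2j}=Y^\top ZY$. Then $\Phi_0=1$ and $\Phi_{l+1}=g_{l+1}^\top D_lg_{l+1}$. The matrix $D_l$ depends only on $g_1,\dots,g_l$. Whenever $\mu_i^\top D_l\mu_i\le\lambda^2\Phi_l$, equation (1) gives
$$\mathbb E_i[\Phi_{l+1}\mid g_1,\dots,g_l]\le(\eta+\lambda^2)\Phi_l .$$
By induction, $\mathbb E_i[\Phi_{2j}\mathbf 1\{\text{not revealing}\}]\le(2\lambda^2)^{2j}$ for $i\in F$. For component $0$, equation (1) and assumption 2 give
$$q_0\mathbb E_0\Phi_{2j}\le q_0(\eta+\|\mu_0\|^2)^{2j}\le q_0\eta^{2j}+jW(2\lambda^2)^{2j}.$$
By closeness and our supposition, for every $x>0$,
$$\mathsf m(S\cap\{\Phi_{2j}>x\})\le q_0\mathbb P_0(\Phi_{2j}>x)+\sum_{i\in F}q_i\mathbb P_i(\Phi_{2j}>x,\text{ not revealing})+2\beta .$$
The best response to $Z$ deletes the mass $2\beta$ with the largest scores. So the value of the program is $\int_0^\infty(\mathsf m(S\cap\{\Phi_{2j}>x\})-2\beta)_+\,dx$. By the bounds above, this is at most $q_0\eta^{2j}+(j+1)W(2\lambda^2)^{2j}$.

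Let $\nu$ give task $T$ the mass $\omega_T/n$. For every unit $f\in H_j\otimes H_j$, the statistic $X=\langle f,Y\rangle=\langle f,g_1\otimes\dots\otimes g_{2j}\rangle$ therefore satisfies
$$\int X^2d\nu\le q_0\eta^{2j}+W\tau^2.\tag{4}$$

**Step 2: subtracting component $0$.** Let $\nu_i$ be the restriction of $\nu$ to $S_i$. Let $\beta_i'$ be $\beta_i$ plus the mass that $\omega$ removes from $S_i$. Then $\nu_i$ and $q_i\mathbb P_i$ differ by at most $\beta_i'$ on tests, and
$$\nu\Big(S\setminus\bigcup_i S_i\Big)+\sum_i\beta_i'\le3\beta .$$

Put $Q=2+\log(1/\beta)/j$. Since $\eta Q=O(\log\Lambda)/b$, inequality (3) gives $\|\langle u,g_l\rangle\|_{L^Q}\le2\lambda$ under $\mathbb P_0$ for all unit $u$. Minkowski's inequality in $L^{Q/2}$ then gives $\big\|\,\|Bg_l\|\,\big\|_{L^Q}\le2\lambda\|B\|_F$ for every matrix $B$. Applying this one block at a time yields $\|X\|_{L^Q}\le(2\lambda)^{2j}$. Hence
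$$\mathbb E_0[X^2\mathbf 1\{|X|>\tau\}]\le\tau^2e^{-2jQ}\le\beta\tau^2.\tag{5}$$
Also $\mathbb E_0X^2\ge\eta^{2j}$ by (1). It follows that $\int\min(X^2,\tau^2)\,d\nu_0\ge q_0\eta^{2j}-4\beta\tau^2$. Subtracting this from (4),
$$\int(X^2-\tau^2)_+\,d\nu_0+\int X^2\,d(\nu-\nu_0)\le5W\tau^2.\tag{6}$$

**Step 3: deletions cannot hide a large variance.** Let $F_j=\{i\in F:\beta_i'\le q_i/4\}$. The components of $F\setminus F_j$ have total mass at most $12\beta$. For $i\in F_j$, Lemma A.3 gives
$$\nu_i(X^2\ge K^{-2j}\mathbb E_iX^2)\ge q_i/2 .$$
Together with (6), this yields
$$\sum_{i\in F_j}q_i\mathbb E_iX^2\le10K^{2j}W\tau^2.\tag{7}$$

**Step 4: compression loses little on average.** Let $P'=q_0\mathbb P_0+\sum_{i\in F_j}q_i\mathbb P_i$. It differs from $\nu$ by at most $15\beta$ on tests. Let $v_{ij}$ be the projection of $\mu_i^{\otimes j}$ onto $H_j$. By independence of the blocks,
$$M_j:=\int Y\,dP'=\sum_{i\in F_j\cup\{0\}}q_iv_{ij}v_{ij}^\top .$$
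Apply Lemma A.2 with $L=K^j\tau\sqrt{W/\beta}\ge\tau$. Since $(|X|-L)_+\le(X^2-\tau^2)_+/L$, inequalities (5)–(7) give
$$|\langle f,\hat M_j-M_j\rangle|\le30\beta L+\frac{16K^{2j}W\tau^2}L=46K^j\tau\sqrt{\beta W}.$$
The set $F_j$ does not depend on $f$, so this bounds $\|\hat M_j-M_j\|_F$.

Let $\Pi_j$ be the projection onto $V_j$. As $M_j$ has rank at most $k$, we have $\|(I-\Pi_j)\hat M_j\|_F\le\|\hat M_j-M_j\|_F$. Hence $\|(I-\Pi_j)M_j(I-\Pi_j)\|_F\le2\|\hat M_j-M_j\|_F$.

Every component contributes a positive semidefinite term to $(I-\Pi_j)M_j(I-\Pi_j)$, and the terms from $F_j$ have total rank at most $|F|$. Their trace is thus at most $\sqrt{|F|}$ times this Frobenius norm. Using $|F|\beta\le W$ and $K^j\tau=\vartheta^j\gamma^{2j}$, we get
$$\sum_{i\in F_j}q_i\|(I-\Pi_j)v_{ij}\|^2\le92\,\vartheta^j\gamma^{2j}W.\tag{8}$$

**Step 5: the contradiction.** Let $F^*$ consist of the components with $\|\mu_i\|\ge\gamma$ that lie in $F_j$ for all $j\le j^*$. Their mass is at least $aW-12\beta j^*\ge aW/2$. Define
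$$\Psi_j=\gamma^{-2j}\sum_{i\in F^*}q_i\|v_{ij}\|^2 .$$
We have $v_{i1}=\mu_i$ and $v_{i,j+1}=(\Pi_jv_{ij})\otimes\mu_i$. So $\Psi_1\ge aW/2$, and (8) gives $\Psi_{j+1}\ge\Psi_j-92\vartheta^jW$. Since $\vartheta=a/1000$, we conclude that $\Psi_{j^*}\ge aW/4$.

On the other hand, apply (7) with $f$ proportional to $v_{ij}\otimes v_{ij}$. Since $\mathbb E_iX^2\ge(\mathbb E_iX)^2$, each $i\in F^*$ satisfies $q_i\|v_{ij}\|^4\le10\vartheta^{2j}\gamma^{4j}W$. By Cauchy–Schwarz,
$$\Psi_{j^*}\le\sqrt{10|F|}\,\vartheta^{j^*}W\le\sqrt{10}\,(2\vartheta)^{j^*}W<aW/4 .$$
This is a contradiction. ∎

## C Proof of Lemma 3.1

Assume $d>r$. Let $\nu$ be the optimal weighting, and note that here $\eta=\pi/(2b)$. For a unit vector $u$, write $X=\langle u,g(c)\rangle$.

*Upper bound.* By Lemma A.4(1), the clean tasks other than the $\lceil k\zeta n\rceil$ with the largest $|X|$ contribute at most $\mathbb EX^2$ to $\frac1n\sum X^2$. Since $X^2\le\frac\pi{2b}\sum\langle u,x\rangle^2$, Lemma A.4(3) shows that the remaining clean tasks contribute at most $p\lambda^2/60$.

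By (1), the top $r$ eigenvalues of $\mathbb E gg^\top$ sum to at most $r\eta+1$. Keeping exactly the uncorrupted tasks is feasible. Thus every unit $u$ orthogonal to the range of $U(c)$ satisfies
$$\int X^2d\nu\le\eta+\frac1r+\frac{p\lambda^2}{60}<\eta+\frac{p\lambda^2}{10}.\tag{9}$$

*Lower bound.* Let $\varphi=\min(X^2,4\lambda^2)$, and consider any component $i'$.

- If $|\langle u,\mu_{i'}(c)\rangle|\le\lambda$, then (1), (3) and the choice of $b$ give $\mathbb E_{i'}\varphi\ge\eta-\zeta$.
- Otherwise $X^2\ge\lambda^2/2$ with probability at least $1/2$, so $\mathbb E_{i'}\varphi\ge\lambda^2/4\ge\eta+\lambda^2/8$.

On tests, $\nu$ is at least the population probability minus $2\alpha_0+k\zeta$. If the second case occurs for some component, then
$$\int X^2d\nu\ge\eta-\zeta+\frac{p\lambda^2}8-4\lambda^2(2\alpha_0+k\zeta)>\eta+\frac{p\lambda^2}{10}.$$
By (9), this cannot happen for $u$ orthogonal to the range of $U(c)$. ∎

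## D Proof of Lemma 3.2

**Typical tasks.** Given $(\mathcal C,\mathcal U)$, call a task $T$ of component $i$ *typical* if, for all $c\in\mathcal C$,
$$0.9\le\hat\rho_T(c)/\rho_i(c)\le1.1,\qquad \|h_T(c)-w_i\|_{\mathcal U}\le\xi\rho_i(c).$$
By Bernstein's inequality and the choice of $b$,
$$\mathbb P_i(\text{not typical})\le\Lambda^{O(1)}e^{-\Omega(b\xi^2)}\le\epsilon\zeta.\tag{10}$$
By Lemma A.4, the atypical clean tasks have mass at most $2k\zeta$. Also, each component has typical uncorrupted tasks of mass at least $p/2$.

Except with probability $\Lambda^{O(1)}e^{-\Omega(C\Lambda)}\le\delta/4$, every round draws such a pivot from every component, and every call to Reveal that meets the hypotheses of Proposition 2.4 succeeds. Assume this from now on. Two typical tasks of one component match each other, directly from the definitions. So every typical task belongs to a cell.

**Progress.** Let $R_i=\min_{c\in\mathcal C}\rho_i(c)$. A round *makes progress* if one of the following happens:

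- a new component becomes located;
- some $R_i$ decreases by a factor of at least two;
- some $\max(\|w_i-w_{i'}\|_{\mathcal U},\xi\sigma)$ increases by a factor of at least two.

These quantities are monotone because the lists only grow. Moreover $\sigma\le R_i\le\sqrt{\rho^2+\sigma^2}$, $\|w_i-w_{i'}\|\le2\rho$ and $\xi\sigma=\Theta(\Delta)$. So fewer than $J$ rounds make progress. It remains to rule out a round that starts with $k'\ge1$ unlocated components and makes no progress. Consider such a round.

**The structure of a cell.** For a cell $S$ with data $(c,R)$, let $q_i=p_i\mathbb P_i(\text{typical and in this cell})$. Call $i$ *present* if $q_i>0$. The definitions of matching and typicality give, for present $i$ and $i'$,
$$R/3\le R_i\le\rho_i(c)\le3R,\qquad \|w_i-w_{i'}\|_{\mathcal U}\le12\xi R.\tag{11}$$

At most one present component is located. Indeed, a located component has $R_i\le1.5\sigma$, so $12\xi R<\Delta/2$. But $\mathcal U$ contains the direction between the centers of any two located components, which gives $\|w_i-w_{i'}\|_{\mathcal U}\ge0.96\Delta$.

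**Choosing a cell.** Cells and typicality depend only on the first half of a task, and the two halves are independent given the component. Let $S_i$ be the typical uncorrupted tasks of component $i$ in $S$. Let $\beta_S$ be $k\zeta+\alpha_0/N$ plus the mass of the inserted, removed and atypical clean tasks that satisfy the cell's membership rule. By Lemma A.4(1), $S$ is $\beta_S$-close to $(q_i)$. The cells are disjoint, so
$$\sum_S\beta_S\le Nk\zeta+\alpha_0+2\alpha+2k\zeta\le4\alpha_0 .$$
Let $W_S$ be the sum of $q_i$ over unlocated $i$. Then $\sum_SW_S\ge k'p/2$. Hence some cell has $\beta_S\le8\alpha_0W_S/(k'p)$. Fix this cell and round $\beta_S$ up to $\beta\in\mathcal B$. Then
$$\alpha_0/N\le\beta\le aW_S/(48k').\tag{12}$$
At most $k'+1\le2k'$ components are present. So (12) gives assumption 3 of Proposition 2.4 in both cases below.

**Consequences of no progress.** Let $c'$ be a center, and $u$ a direction, recorded for this cell. By (11) and $\sigma\le3R$, all present $i,i'$ satisfy
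$$\rho_i(c')\ge R/6,\qquad |\langle u,w_i-w_{i'}\rangle|\le24\xi R.\tag{13}$$
If $i$ is also unlocated, then $\|w_i-c'\|>\Delta/100$, and therefore $\|\mu_i(c')\|\ge2\gamma$. The difference $c'-c$ lies in the range of $U=U(c)$. By Lemma 3.1,
$$\|(I-UU^\top)(w_i-c')\|\le3\lambda R\le18\lambda\rho_i(c')\le\gamma\rho_i(c').$$
Thus
$$\|U^\top\mu_i(c')\|\ge\gamma\quad\text{for every present unlocated }i.\tag{14}$$
Denote the present located component by $0$, and take $q_0=0$ if there is none.

**Case 1: $q_0\le W_S/(2a)$.** Let $F$ be the set of all present components. Its mass $W$ is at most $W_S/a$. Follow the walk that starts at $c$ with budget $\beta$. By (12) and (14), Proposition 2.4 applies at each center $c'$ of this walk. It returns a direction $u$ with $|\langle u,w_i-c'\rangle|>\lambda R/6$ for some present $i$.

Consider any returned direction $u$. By (2) and Chebyshev's inequality, $|\langle u,h'_T(c)-w_i\rangle|\le\xi R$ holds with probability at least $0.9$ under each present component $i$. By closeness, more than half of the tasks in $S$ satisfy this for their own component. With (13), we obtain
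$$|m_u-\langle u,w_i-c'\rangle|\le25\xi R=\lambda R/40\quad\text{for every present }i .$$
In particular, the direction supplied by Proposition 2.4 has $|m_u|\ge\lambda R/10$, so the walk never ends early. Every move decreases $\|w_i-c'\|^2$, for every present $i$, by at least
$$m_u^2-|m_u|\lambda R/20\ge\lambda^2R^2/200 .$$
The total decrease is at least $10R^2$. The initial value is at most $9R^2$ by (11), a contradiction.

**Case 2: $q_0>W_S/(2a)$.** Let $F$ be the set of present unlocated components, so that $W=W_S$. We first show that one starting point is very close to $w_0$ within the subspace.

Put $z_T=U^\top(h'_T(c)-c)$, $z=U^\top(w_0-c)$ and $v^2=18R^2/b$. Under $\mathbb P_0$, the vector $z_T$ has mean $z$ and covariance at most $v^2I$. Let
$$S'=\{T\in S_0:\|z_T-z\|^2\le rv^2/\beta\},$$
and write $X=\langle u,z_T-z\rangle$ for a unit $u\in\mathbb R^r$. By Markov's inequality and closeness, $S'$ and $q_0\mathbb P_0$ differ by at most $2\beta$ in total mass and on the tails of $X$. Thus $\mathsf m(S')\ge q_0/2$ and $\mathsf m(S\setminus S')\le2W$.

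The set $S'$ consists of clean tasks. Integrating the bound of Lemma A.4(1) gives
$$\frac1n\sum_{S'}X^2\le q_0v^2+\frac{\zeta rv^2}\beta\le2q_0v^2 .$$
Lemma A.2 with $L=v\sqrt{q_0/\beta}$ then gives $|\frac1n\sum_{S'}X|\le7v\sqrt{q_0\beta}$. So $S'$ has covariance at most $4v^2I$, and its mean is within $14v\sqrt{\beta/q_0}$ of $z$.

Apply Fact A.1 with $\phi\in\mathcal B\cap[4W/q_0,8W/q_0]$, which satisfies $\phi\le16a=\phi_0$. The resulting starting point $c'$ obeys
$$\|U^\top(w_0-c')\|\le Cv\sqrt{W/q_0}\le\frac{\lambda R}{100}\sqrt{W/q_0}.\tag{15}$$
By (12)–(15), Proposition 2.4 applies at $c'$. It returns $u$ in the range of $U$ with $|\langle u,w_i-c'\rangle|>\lambda R/6$ for some $i\in F$. By (15), $|\langle u,w_0-c'\rangle|\le\lambda R/100$. Hence $|\langle u,w_i-w_0\rangle|>0.15\lambda R>24\xi R$, contradicting (13). ∎

## E Proof of Lemma 3.3

**Classification.** Let $c_i\in\mathcal C$ be within $\Delta/100$ of $w_i$, and let $T$ be a typical task of component $i$. Since $\rho_i(c_i)\le1.5\sigma$, the center $c_i$ fits $T$.

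Conversely, suppose $c$ fits $T$. Then $\rho_i(c)\le2.3\sigma$, so $\|w_i-c\|_{\mathcal U}\le3\Delta/100$. It follows that $\|c-c_i\|=\|c-c_i\|_{\mathcal U}\le4\Delta/100$, and hence $\|c-w_i\|\le\Delta/20$.

Each $c_i$ fits at least $pn/2$ tasks. Any center that fits this many tasks fits a typical clean one. So the separated set has exactly one point $\tilde w_i$ within $\Delta/20$ of each $w_i$, and no other points. Every typical uncorrupted task is therefore labelled correctly.

By (10) and Lemma A.4(2), the atypical clean tasks have mass at most $\epsilon p/C$. By a Chernoff bound, $|G_i|=(1\pm\phi)p_in$ for all $i$, except with probability $\delta/8$. Choosing the constants of Theorem 1 after the one in $\phi$, we get
$$|\hat S_i\,\triangle\,G_i|\le\phi|G_i|/2 .$$
This proves the bound on $\hat p_i$.

**Refinement.** From here on, $\rho_i(c)^2=\|w_i-c\|^2+s_i^2$ and $\eta=\pi/(2t)$. Fix a grid point $c$ within $\Delta+s_i$ of $w_i$, and write $\mu=(w_i-c)/\rho_i(c)$.

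Over $G_i$, the vectors $g(c)/\sqrt\eta$ are independent and $O(1)$-sub-Gaussian about their mean, with covariance $I-\frac2\pi\mu\mu^\top$. They are stable by the second criterion after Fact A.1. So is the subset indexed by $G_i\cap\hat S_i$, after adjusting constants. Hence
$$\|\hat\mu-\mu\|\le C\big(\phi\sqrt{\log(1/\phi)}+\sqrt\phi\,\|\mu\|\big)/\sqrt t.\tag{16}$$

For a clean task, $\hat\rho(c)^2/\rho_i(c)^2$ has the law $\chi_t^2/t$, whose density is $\Omega(\sqrt t)$ between its quartiles. By Hoeffding's inequality, the median over $\hat S_i$ lies between the population quantiles $\frac12\pm O(\phi)$. Thus
$$\bar\rho^2=(1\pm C\phi/\sqrt t)\,\rho_i(c)^2.\tag{17}$$

There are $e^{\tilde O(d)}$ such grid points, and $|G_i|=\tilde\Omega(d/\phi^2)$. So the events on the clean data that imply (16) and (17) hold for all these points and all $i$, except with probability $\delta/8$.

Since $\rho_i(c)\le s_i+\|w_i-c\|$, one rounded update $c\mapsto c^+$ satisfies
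$$\|w_i-c^+\|\le\tfrac13\|w_i-c\|+C\phi\sqrt{\log(1/\phi)/t}\;s_i .$$
The iterates stay within $\Delta+s_i$ of $w_i$, and they reach error $O(\phi\sqrt{\log(1/\phi)/t}\,s_i)$ in the stated number of steps. Substituting this into (17) gives $|\hat s_i^2-s_i^2|=O(\phi s_i^2/\sqrt t)$. As $\phi=\epsilon/C$, both bounds follow. ∎

## F Proof of Theorem 2

**Construction.** Let $D=2\log_2k$. Choose random linear codes $\mathcal K_0\subset\mathcal K\subset\mathbb F_2^D$ of dimensions $D/2$ and $D/2+1$. At most $2^{0.29D}$ nonzero words have weight below $D/20$. Each lies in $\mathcal K\cup\mathcal K_0^\perp$ with probability at most $3\cdot2^{-D/2}$. Since $D\ge8$, there is a choice for which both $\mathcal K$ and $\mathcal K_0^\perp$ have distance at least $D/20$.

Map each $z\in\mathcal K$ to $w=\Delta\sqrt{5/D}\,((-1)^{z_1},\dots,(-1)^{z_D})$, padded with zeros. These $2k$ vectors have squared norm $5\Delta^2$ and pairwise distances at least $\Delta$. The two cosets of $\mathcal K_0$ in $\mathcal K$ define the two mixtures.

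Let $M_j,M_j'$ be the averages of $w^{\otimes j}$ over the two cosets. A nontrivial character of weight below $D/20$ averages to zero on every coset of $\mathcal K_0$. Hence $M_j=M_j'$ for $j<D/20$.

**Distance between the task laws.** Put $\rho^2=s^2+5\Delta^2$. As a reference law, take independent $x\sim\mathcal N(0,I_d)$ and $y\sim\mathcal N(0,\rho^2)$. A Gaussian integral shows that the one-example likelihood ratios satisfy
$$\mathbb E[L_wL_{w'}]=\big(1-\langle w,w'\rangle/\rho^2\big)^{-1}.$$
For tasks, the exponent becomes $-t$. Let $L,L'$ be the task likelihood ratios of the two mixtures, and let $u=5\Delta^2/\rho^2$. For any $B\ge1$ with $Bu\le1/2$,
$$\mathbb E(L-L')^2=\sum_j\binom{t+j-1}{j}\frac{\|M_j-M_j'\|_F^2}{\rho^{2j}}\le4\sum_{j\ge D/20}\binom{t+j-1}ju^j\le4B^{-D/20}(1-Bu)^{-t}.$$
Take $B=2^{10(2A+1)}$ and $C_A=10B$. Then $Bu\le1/2$, $B^{-D/20}=k^{-2A-1}$, and $(1-Bu)^{-t}\le e^{2But}\le k$. The total variation distance is at most $\frac12\sqrt{\mathbb E(L-L')^2}\le k^{-A}$.

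**The adversary.** Couple $n$ tasks from the first mixture with $n$ tasks from the second, so that each pair differs with probability at most $k^{-A}$. By Markov's inequality, at most $\alpha n$ pairs differ with probability at least $0.9$. On that event, the adversary turns the first sample into the second.

The laws of the observed data in the two cases are then within total variation $0.1$. No output has error below $\Delta/2$ for both mixtures. So the two failure probabilities sum to at least $0.9$. ∎
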